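\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\T{\mathcal{T}}
\def\D{\mathcal{D}}
\def\L{\mathcal{L}}
\def\Tr{\operatorname{Tr}}
\def\Rtr{\operatorname{Rtr}}
\def\grad{\operatorname{grad}}
\def\gap{\mathrm{gap}}
\def\hR{\widehat{R}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{An accelerated feasible method with optimal iteration complexity for convex low-rank SDP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the low rank factorization of a smooth convex semidefinite program with general linear constraints. Under the linear independence constraint qualification, the feasible method of Tang and Toh finds an $(\epsilon_g,\epsilon_h)$-stationary point in $O(\epsilon_g^{-2}+\epsilon_h^{-3})$ iterations. We give a feasible method that needs $O(\epsilon^{-1/2}+(\tau\epsilon)^{-1})$ iterations when the objective has a locally Lipschitz gradient. Here $\epsilon=\min\{\epsilon_g,\epsilon_h\}$, and $\tau$ is the number of columns that an iteration may add to the factor. An iteration uses one gradient, one multiplier system, $\tau$ extreme eigenpairs and one retraction. The bound is $O(\epsilon_g^{-1}+\epsilon_h^{-1})$ for $\tau=1$ and $O(\epsilon_g^{-1/2}+\epsilon_h^{-1/2})$ for $\tau=\lceil\epsilon^{-1/2}\rceil$. It requires no compactness, strict complementarity or growth condition. For $\epsilon_g=\epsilon_h$ and every $\tau$, we show that it is optimal, up to a constant factor, among dimension-free bounds for deterministic first order methods.
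\end{abstract}

\noindent{\bf keywords:} semidefinite programming, feasible method, acceleration, iteration complexity

\section{Introduction}
\subsection{Convex low rank SDP problem}
Consider the problem
\[
({\rm SDP})\qquad \min\left\{\phi(X,x):\ \A(X)+Bx=b,\ X_{1:k,1:k}=I_k,\ X\in\S^n_+,\ x\in\R^p_+\right\},
\]
where $\phi:\S^n\times\R^p\to\R$ is convex and differentiable, $\A:\S^n\to\R^m$ is linear and $B\in\R^{m\times p}$. Building on Burer and Monteiro \cite{BM}, Tang and Toh \cite{TT} factorize it as
\[
({\rm SDPR})\qquad \min\left\{f_r(R,y):=\phi(\hR\hR^\top,y\circ y):\ \A(\hR\hR^\top)+B(y\circ y)=b\right\}.
\]
The variables are $R\in\R^{(n-k)\times r}$ and $y\in\R^p$, and $\hR=[I_{k,r};R]$ with $I_{k,r}=[I_k,0]$. The feasible set $\Omega_r$ of (SDPR) is a manifold when the linear independence constraint qualification (LICQ) holds. A point is $(\epsilon_g,\epsilon_h)$-stationary if its Riemannian gradient has norm at most $\epsilon_g$ and its dual slack is bounded below by $-\epsilon_h$ (Definition~\ref{def}).

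\subsection{Known complexity bounds and their limitations}
The method of \cite{TT} combines Riemannian gradient steps with escape steps that append $\tau$ columns to $R$. By \cite[Theorem 1]{TT}, it stops after $O(\epsilon_g^{-2}+\epsilon_h^{-3})$ iterations. This improves on the bound $O(\epsilon_g^{-2}\epsilon_h^{-1}+\epsilon_h^{-3})$ for Riemannian trust regions \cite{BAC}. Both counts come from adding up local decreases, and neither benefits from the convexity of $\phi$.

Faster rates are known for simple feasible sets. With a single trace constraint, Frank--Wolfe methods reach objective error $\epsilon$ in $O(\epsilon^{-1})$ rank-one steps \cite{Hazan,Jaggi}. Gradient sliding \cite{LZ} lowers the number of gradients to $O(\epsilon^{-1/2})$ while keeping $O(\epsilon^{-1})$ linear minimizations. Garber \cite{Garber} combines acceleration with low rank projections under complementarity conditions. These methods minimize linear functions over the feasible set, which in our setting means solving a general linear SDP at every step.

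For linear SDPs with general constraints, the recent method HALLaR+ \cite{AMS}, a successor of \cite{MSC}, uses $\widetilde O(\epsilon^{-2})$ eigenvector computations. The global bound of Liu et al.\ \cite{Liu}, without a growth condition, is $O(\epsilon^{-2})$ small quadratic programs. These methods do not need LICQ, but their iterates are infeasible. We know of no earlier improvement of the bound of \cite{TT} for the general problem (SDPR).

\subsection{An accelerated rank-adaptive feasible method}
Let $\epsilon=\min\{\epsilon_g,\epsilon_h\}$. In Theorem~\ref{main} we obtain an $(\epsilon_g,\epsilon_h)$-stationary point, in the sense of \cite{TT}, within
\begin{equation}\label{rate}
O\Big(\frac1{\sqrt\epsilon}+\frac1{\tau\epsilon}\Big)
\end{equation}
iterations. For equal tolerances, the exponent $3$ of \cite{TT} drops to $1$ with one eigenpair per iteration, and to $1/2$ with $\lceil\epsilon^{-1/2}\rceil$ eigenpairs. In both cases $O(1/\epsilon)$ columns are added in total. Theorem~\ref{lower} shows that both terms in \eqref{rate} are necessary. The proof of the upper bound has three parts.

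First, we eliminate the linear constraints. Up to a second order error, the objective value after a retraction is bounded by Fletcher's augmented Lagrangian \cite{Fletcher}, with a penalty that does not depend on $\epsilon$. Related constructions appear in the constraint dissolving approach \cite{XLT}, and in \cite{SC}, where such a penalty function is accelerated for equality constrained convex problems.

Second, we apply momentum to the factor itself. The factorized objective fails to be convex only through a term $\<S,HH^\top\>$, where $S$ is a slack matrix. We absorb $HH^\top$ into the comparison point of the analysis, in the block that represents new columns. The comparison point then moves, but its total path is short. This is the main new step. The underlying recursion is that of \cite{AT}, with constant weights as in \cite{AO}. Rank-truncated projections are used in \cite{AHHL}, and path length bounds for moving comparators go back to \cite{Zink}.

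Third, we pass from small objective error to small residuals without losing in the exponent. For this we adapt recursive, or accumulative, regularization \cite{AZ,LOZ}, using different weights for old and new columns.

Our smoothness hypothesis differs from that of \cite{TT}. That paper assumes two uniform Taylor bounds along retractions, and justifies them for locally Lipschitz gradients and compact feasible manifolds. We assume the locally Lipschitz gradient directly and drop compactness. We do not treat objectives that satisfy those Taylor bounds without having a locally Lipschitz gradient.

\subsection{Organization of this paper}
Section~\ref{sec-opt} reduces approximate stationarity for (SDPR) to a problem in standard form. Section~\ref{sec-alg} contains the method and its analysis. Section~\ref{sec-low} proves the lower bounds, and Section~\ref{sec-conc} concludes.

\subsection{Notations}
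We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also on product spaces, and $\|\cdot\|_2$ for the operator norm. The symbol $\oplus$ forms block diagonal matrices, $e$ is the vector of ones, and $I_\perp:=[0,I_{n-k}]\in\R^{(n-k)\times n}$. We put $C=\nabla_X\phi(X,x)$, $c=\nabla_x\phi(X,x)$ and $Y_{22}=I_\perp YI_\perp^\top$ for $Y\in\S^n$. A linear map on symmetric matrices acts on a square matrix through its symmetric part. The adjoint of the constraint Jacobian of (SDPR) at $(R,y)$ is
\[
\N(\zeta):=2\big(I_\perp\A^*(\zeta)\hR,\ (B^\top\zeta)\circ y\big),\qquad \zeta\in\R^m,
\]
and LICQ means that $\N$ is injective.

\section{Approximate optimality of (SDPR)}\label{sec-opt}
The following assumption is in force in Sections~\ref{sec-opt} and~\ref{sec-alg}.

\begin{assumption}\label{ass}
(SDP) has an optimal solution, with value $\phi^*$. The function $\phi$ is convex and $\nabla\phi$ is locally Lipschitz. For some $\bar r\ge\max\{k,1\}$, LICQ holds on $\Omega_r$ for all $r\ge\bar r$. A point $(R_0,y_0)\in\Omega_{r_0}$ with $r_0\ge\bar r$ is given.
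\end{assumption}

\begin{definition}[\cite{TT}]\label{def}
Let $(R,y)\in\Omega_r$, and let $\bar\zeta$ minimize $\|\nabla f_r(R,y)-\N(\zeta)\|$, so that $\grad f_r=\nabla f_r-\N(\bar\zeta)$. The point is $(\epsilon_g,\epsilon_h)$-stationary if
\[
\|\grad f_r(R,y)\|\le\epsilon_g,\qquad (C-\A^*(\bar\zeta))_{22}\succeq-\epsilon_hI,\qquad c-B^\top\bar\zeta\ge-\epsilon_he.
\]
\end{definition}

We merge the two variables into one matrix. Let $n'=n+p$. For $Z\in\S^{n'}$, let $X$ be its leading $n\times n$ block and $x$ the vector of its last $p$ diagonal entries. Put $\psi(Z)=\phi(X,x)$, $\E(Z)=(\A(X)+Bx,X_{1:k,1:k})$ and $a=(b,I_k)$. Then (SDP) is equivalent to
\[
({\rm P})\qquad\min\{\psi(Z):\ \E(Z)=a,\ Z\in\S^{n'}_+\}.
\]
Fix a solution $Z^*$ of (P). Call $V$ a \emph{feasible factor} if $\E(VV^\top)=a$. The starting point gives the feasible factor $V_0:=[\hR_0;[y_0,0]]$ with $r_0$ columns.

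Conversely, a feasible factor $V$ with $r$ columns has an \emph{associated point} $(R,y)\in\Omega_r$ with the same $(X,x)$. Indeed, the first $k$ rows of $V$ are orthonormal, so multiplication on the right by an orthogonal matrix brings the first $n$ rows to the form $\hR$. We let $y_i$ be the norm of row $n+i$. Then $\|R\|\le\|V\|$, and
\begin{equation}\label{split}
\|(Y\oplus{\rm Diag}(s))V\|^2=\|Y\hR\|^2+\|s\circ y\|^2\qquad\forall\,Y\in\S^n,\ s\in\R^p.
\end{equation}
Both $\nabla\psi=C\oplus{\rm Diag}(c)$ and $\E^*(\zeta,\Lambda)=(\A^*(\zeta)+(\Lambda\oplus0))\oplus{\rm Diag}(B^\top\zeta)$ have this block form.

Define the self-adjoint operator $Q_Z\lambda:=\E(\E^*(\lambda)Z)$. If $Z=VV^\top$, then $\<\lambda,Q_Z\lambda\>=\|\E^*(\lambda)V\|^2$. This operator is positive definite at every feasible $Z$. To see this, take a factor $V$ with at least $\bar r$ columns and suppose that $\E^*(\zeta,\Lambda)V=0$. By \eqref{split} and $I_\perp(\Lambda\oplus0)=0$, we get $\N(\zeta)=0$. Hence $\zeta=0$, and then $\Lambda I_{k,r}=0$, so $\Lambda=0$.

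Since trace-bounded subsets of $\S^{n'}_+$ have compact closure, there are positive numbers $T,L,\alpha,\sigma$ such that:
\begin{itemize}
\item[(i)] $\max\{\Tr Z^*,\|V_0\|^2\}\le T/32$ and $\|\E\|_2\le\alpha$;
\item[(ii)] on $\{Z\succeq0:\Tr Z\le4T\}$, $\nabla\psi$ is $L$-Lipschitz and $\|\nabla\psi(Z)\|_2\le L$;
\item[(iii)] $Q_Z\succeq\sigma I$ for all feasible $Z$ with $\Tr Z\le T$.
\end{itemize}
Our bounds depend on the problem only through these four numbers. The next lemma shows that it suffices to find an approximate KKT pair of (P).

\begin{lemma}\label{transfer}
Let $V$ be a feasible factor with $r\ge\bar r$ columns and $\|V\|^2\le T$. Suppose that, for some $\lambda$, the matrix $S=\nabla\psi(VV^\top)-\E^*(\lambda)$ satisfies $\|SV\|\le\varepsilon$ and $S\succeq-\varepsilon I$. Then the associated point is $\big(2\varepsilon,\,(1+\alpha\sqrt{(1+2T)/\sigma})\varepsilon\big)$-stationary.
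\end{lemma}

\begin{proof}
Write $\lambda=(\zeta,\Lambda)$ and $\xi=\bar\zeta-\zeta$. By \eqref{split}, $\|\nabla f_r-\N(\zeta)\|\le2\varepsilon$. This vector is the orthogonal sum of $\grad f_r$ and $\N(\xi)$, so both have norm at most $2\varepsilon$.

To bound $\xi$, write $\A^*(\xi)\hR=[Y;U]$, where $Y=[Y_1,Y_2]$ and $Y_1$ is $k\times k$. Let $\Lambda'$ be the symmetric part of $Y_1$. The matrix $\hR^\top\A^*(\xi)\hR=I_{k,r}^\top Y+R^\top U$ is symmetric. Comparing the skew-symmetric parts of its two summands gives
\[
\|Y_1-\Lambda'\|^2+\tfrac12\|Y_2\|^2\le\|R^\top U\|^2\le T\|U\|^2 .
\]
Therefore, by (iii) and \eqref{split},
\begin{align*}
\sigma\|\xi\|^2\le\|\E^*(\xi,-\Lambda')V\|^2&=\|Y-\Lambda'I_{k,r}\|^2+\|U\|^2+\|(B^\top\xi)\circ y\|^2\\
&\le\tfrac14(1+2T)\|\N(\xi)\|^2\le(1+2T)\varepsilon^2.
\end{align*}
Finally, $S-\E^*(\xi,0)\succeq-(\varepsilon+\alpha\|\xi\|)I$, and both slacks in Definition~\ref{def} are read from principal submatrices of this matrix.
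\end{proof}

\section{Algorithm}\label{sec-alg}
We rescale (P) by using $Z/T$ as the variable, dividing the constraint map by $\alpha$ and dividing the objective by $L\max\{T,T^2\}$. This changes the objective error and the residuals in Lemma~\ref{transfer} by factors that depend only on $T$ and $L$. So we may assume that
\[
T=L=\alpha=1,\qquad 0<\sigma\le1.
\]
In this section, $\kappa$ denotes a positive constant that depends only on $\sigma$ and may change from line to line.

\subsection{Preliminaries for algorithmic design}
The method runs in phases. During a phase, we distinguish the $r$ columns present at its start from the columns $W$ added later, and we represent the latter by $P=WW^\top$. Thus we work with pairs $u=(V_u,P_u)\in\R^{n'\times r}\times\S^{n'}$, and we put
\[
Z(u):=V_uV_u^\top+P_u,\qquad \G(u):=\E(Z(u))-a.
\]
A pair is \emph{feasible} if $P_u\succeq0$ and $\G(u)=0$. For two pairs $u,v$ and $H=V_u-V_v$,
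\begin{gather}
Z(u)-Z(v)=HV_v^\top+V_vH^\top+HH^\top+P_u-P_v,\label{expand}\\
\|Z(u)-Z(v)\|\le(1+\|V_u\|+\|V_v\|)\,\|u-v\|.\label{Zlip}
\end{gather}
Let $\T$ be the set of pairs $u$ such that $P_u\succeq0$, $\Tr Z(u)\le2$, and $\|Z(u)-\bar Z\|\le\sigma^2/16$ for some feasible $\bar Z$ with $\Tr\bar Z\le1$. Because $\|Q_Z-Q_{\bar Z}\|_2\le\|Z-\bar Z\|$, every $u\in\T$ satisfies
\begin{equation}\label{tube}
\Tr Z(u)\le 2,\qquad Q_{Z(u)}\succeq\tfrac\sigma2I,\qquad\|\G(u)\|\le\sigma^2/16.
\end{equation}

\begin{lemma}\label{retr}
For $u\in\T$, there is a unique $\nu$ with $\|\nu\|\le2\|\G(u)\|/\sigma$ such that, with $E=\E^*(\nu)$, the pair
\[
\Rtr(u):=\big((I+E)V_u,\ (I+E)P_u(I+E)\big)
\]
is feasible. Moreover, $\Tr Z(\Rtr(u))\le4$.
\end{lemma}

\begin{proof}
Let $Z=Z(u)$ and $\rho=2\|\G(u)\|/\sigma\le\sigma/8$. Feasibility is the equation
\begin{equation}\label{nueq}
\G(u)+2Q_Z\nu+\E(EZE)=0.
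\end{equation}
Its solutions are the fixed points of $\nu\mapsto-\frac12Q_Z^{-1}(\G(u)+\E(EZE))$. On the ball $\|\nu\|\le\rho$, \eqref{tube} shows that the values of this map have norm at most $\rho/2+2\rho^2/\sigma\le\rho$, and that its Lipschitz constant is at most $4\rho/\sigma\le1/2$. The contraction principle applies. The new trace is at most $2(9/8)^2<4$.
\end{proof}

On the full factor $[V_u,W]$, the map $\Rtr$ is a correction along the constraint gradients. We will use it with regularized objectives. Call $F$ \emph{admissible} if
\[
F(u)=\psi(Z(u))+\gamma\Tr Z(u)+q(V_u),
\]
where $0\le\gamma\le1$ and $q$ is a quadratic function with $0\preceq\nabla^2q\preceq I$ and $\|\nabla q(0)\|\le1$.

\subsection{A two-sided linear model}
Let $F$ be admissible, $v\in\T$ and $Z=Z(v)$. The least squares multiplier $\lambda(v)$ is the solution of
\begin{equation}\label{mult}
2Q_Z\lambda(v)=\E\big(2(\nabla\psi(Z)+\gamma I)Z+\nabla q(V_v)V_v^\top\big).
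\end{equation}
At a feasible point, this is the usual linear system for the Riemannian gradient. For a penalty $\beta>0$, define
\begin{align*}
\L_v(u)&:=F(u)-\<\lambda(v),\G(u)\>+\beta\|\G(u)\|^2,\\
S(v)&:=\nabla\psi(Z)+\gamma I-\E^*\big(\lambda(v)-2\beta\G(v)\big),\\
G(v)&:=\big(2S(v)V_v+\nabla q(V_v),\ S(v)\big),\\
\ell_v(u)&:=\L_v(v)+\<G(v),u-v\>.
\end{align*}
Thus $\ell_v$ is the linearization of $\L_v$ at $v$. The following two inequalities take the place of smoothness and convexity in our analysis.

\begin{proposition}\label{model}
There are $\beta,M>0$, depending only on $\sigma$, such that for every admissible $F$ and every $v\in\T$,
\begin{align}
F(\Rtr(u))&\le\ell_v(u)+\tfrac M2\|u-v\|^2&&\text{for all }u\in\T,\label{up}\\
F(u)&\ge\ell_v\big(V_u,\ P_u+(V_u-V_v)(V_u-V_v)^\top\big)&&\text{for all feasible }u.\label{low}
\end{align}
\end{proposition}

\begin{proof}
We use $\|YY'\|\le\|Y\|_2\|Y'\|$ repeatedly. On $\T$ we have $\|\nabla\psi(Z)+\gamma I\|_2\le2$, $\|Z\|\le2$, $\|V_v\|\le\sqrt2$ and $\|\nabla q(V_v)\|\le3$. Together with \eqref{Zlip}, this shows that the right side of \eqref{mult} is bounded by $\kappa$ and is $\kappa$-Lipschitz on $\T$. By \eqref{tube} and the identity $Q_Z^{-1}-Q_{Z'}^{-1}=Q_Z^{-1}(Q_{Z'}-Q_Z)Q_{Z'}^{-1}$, the same holds for $Q_{Z(v)}^{-1}$ in operator norm. Hence
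\begin{equation}\label{lamlip}
\|\lambda(u)\|\le\kappa,\qquad\|\lambda(u)-\lambda(v)\|\le\kappa\|u-v\|\qquad\forall\,u,v\in\T.
\end{equation}

Now fix $u\in\T$, write $Z=Z(u)$, and take $\nu,E$ from Lemma~\ref{retr}. The retraction adds $EZ+ZE+EZE$ to $Z$ and $EV_u$ to $V_u$. The matrix $EZE$ is positive semidefinite, with trace at most $2\|\nu\|^2$. The Lipschitz continuity of $\nabla\psi$ and $\nabla q$, followed by \eqref{mult} at $u$, gives
\begin{align*}
F(\Rtr(u))&\le F(u)+\big\<2(\nabla\psi(Z)+\gamma I)Z+\nabla q(V_u)V_u^\top,\,E\big\>+\kappa\|\nu\|^2\\
&=F(u)+\<\lambda(u),2Q_Z\nu\>+\kappa\|\nu\|^2.
\end{align*}
We substitute \eqref{nueq} and use $\|\nu\|\le2\|\G(u)\|/\sigma$ and \eqref{lamlip}. For a constant $\kappa_1$ depending only on $\sigma$, this yields
\[
F(\Rtr(u))\le F(u)-\<\lambda(u),\G(u)\>+\kappa_1\|\G(u)\|^2.
\]
Also, $\<\lambda(v)-\lambda(u),\G(u)\>\le\kappa\|u-v\|^2+\|\G(u)\|^2$ by \eqref{lamlip}. With $\beta:=\kappa_1+1$ we obtain
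\begin{equation}\label{RL}
F(\Rtr(u))\le\L_v(u)+\kappa\|u-v\|^2.
\end{equation}

We can write $\L_v(u)=\Psi(Z(u))+q(V_u)$, where
\[
\Psi(Y)=\psi(Y)+\gamma\Tr Y-\<\lambda(v),\E(Y)-a\>+\beta\|\E(Y)-a\|^2.
\]
The function $\Psi$ is convex. Its gradient is $(1+2\beta)$-Lipschitz on $\{Y\succeq0:\Tr Y\le4\}$, and $\nabla\Psi(Z(v))=S(v)$ with $\|S(v)\|_2\le\kappa$. Let $H=V_u-V_v$. By \eqref{expand}, the quantity
\[
\L_v(u)-\ell_v(u)-\<S(v),HH^\top\>
\]
is the sum of the linearization errors of $\Psi$ at $Z(v)$ and of $q$ at $V_v$. For $u\in\T$, it is therefore at most $\kappa\|u-v\|^2$. Since $\<S(v),HH^\top\>\le\kappa\|H\|^2$, \eqref{RL} gives \eqref{up}. By convexity, the same quantity is nonnegative for every $u$. For feasible $u$ we have $\L_v(u)=F(u)$, which gives \eqref{low}.
\end{proof}

\subsection{Acceleration with few new columns}
Let $Y\in\S^{n'}$ have eigenvalues $\chi_1\ge\dots\ge\chi_{n'}$ and orthonormal eigenvectors $o_i$. For $t>0$, define
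\[
\Pi_{\tau,t}(Y):=\sum_{i\le\min\{\tau,n'\}}\max\{\chi_i-\omega,0\}\,o_io_i^\top,
\]
where $\omega\ge0$ is the smallest number for which the trace is at most $t$.

\begin{lemma}\label{trunc}
If $P=\Pi_{\tau,t}(Y)$, $U\succeq0$ and $\Tr U\le t$, then $\<Y-P,U-P\>\le t^2/\tau$.
\end{lemma}

\begin{proof}
The eigenvalues of $Y-P$ are $\min\{\chi_i,\omega\}$ for $i\le\tau$ and $\chi_i$ for $i>\tau$. If $\tau<n'$, then $\tau(\chi_\tau-\omega)\le\Tr P\le t$. In all cases $Y-P\preceq(\omega+t/\tau)I$, so $\<Y-P,U\>\le\omega t+t^2/\tau$. On the other hand, $\<Y-P,P\>=\omega\Tr P=\omega t$, because $\Tr P=t$ whenever $\omega>0$.
\end{proof}

Algorithm~\ref{alg1} describes one phase. The constant $\theta_0\in(0,1)$ is fixed in Proposition~\ref{phase}.

\begin{algorithm}[ht]
\caption{${\rm Phase}(F,\bar V,\Delta,d)$}\label{alg1}
\begin{algorithmic}
\STATE $\mu\gets\Delta/d^2$,\quad $\theta\gets\theta_0\min\{\sqrt\mu,\tau\mu\}$,\quad $N\gets\lceil64/\theta\rceil$,\quad $u_0\gets(\bar V,0)$,\quad $z_0\gets u_0$
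\FOR{$i=0,\dots,N-1$}
\STATE $v_i\gets(1-\theta)u_i+\theta z_i$
\STATE $(U,Y)\gets z_i-G(v_i)/(M\theta)$
\STATE $z_{i+1}\gets\big(\text{projection of $U$ onto }\{V:\|V-\bar V\|\le d\},\ \Pi_{\tau,17d}(Y)\big)$
\STATE $\tilde u_i\gets(1-\theta)u_i+\theta z_{i+1}$
\STATE $u_{i+1}\gets\Rtr(\tilde u_i)$ if $F(\Rtr(\tilde u_i))\le F(u_i)$, and $u_{i+1}\gets u_i$ otherwise
\ENDFOR
\RETURN $[V_{u_N},W]$, where $W$ is the stored factor of $P_{u_N}$
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one pass through this loop. It evaluates one gradient and one new function value, solves \eqref{mult} once, computes at most $\tau$ leading eigenpairs and performs one retraction. As in \cite{TT}, these operations are taken to be exact. The matrix $Y$ is a multiple of the slack $S(v_i)$ plus a matrix of rank at most $\tau$. A factor of $P_{\tilde u_i}$ is obtained by rescaling the factor of $P_{u_i}$ and appending at most $\tau$ columns. The retraction adds no columns.

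\begin{proposition}\label{phase}
There is $\theta_0>0$, depending only on $\sigma$, with the following property. Let $F$ be admissible, let $\bar V$ be a feasible factor, and let $0<d\le2$ and $0<\Delta\le d^2$. Denote by $F^*$ the infimum of $F$ over feasible pairs. Suppose that $F(u_0)-F^*\le\Delta$, and that every feasible $u$ with $F(u)\le F(u_0)$ satisfies
\begin{equation}\label{loc}
\Tr Z(u)\le1,\qquad\|V_u-\bar V\|\le d,\qquad\Tr P_u\le d.
\end{equation}
Then Algorithm~\ref{alg1} is well defined, all $u_i$ are feasible, $F(u_i)$ is nonincreasing, and
\[
F(u_N)-F^*\le\Delta/32,\qquad N\le\kappa\big(\mu^{-1/2}+(\tau\mu)^{-1}\big).
\]
\end{proposition}

\begin{proof}
Until the last sentence of the proof, the constants $\kappa$ do not depend on $\theta_0$. By \eqref{loc}, the feasible sublevel set is compact, so $F^*$ is attained at a pair $u^*$ satisfying \eqref{loc}. The convex set
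\[
\D:=\{(V,P):\ \|V-\bar V\|\le d,\ P\succeq0,\ \Tr P\le17d\}
\]
contains all $z_i$ and has diameter at most $36d$. The convex function $\Tr Z(\cdot)$ is at most $43$ on $\D$.

\emph{Step 1: the iteration is well defined.} Suppose that $u_i$ is feasible and $F(u_i)\le F(u_0)$. Then $u_i\in\D$ and $\Tr Z(u_i)\le1$. Hence $v_i$ and $\tilde u_i$ lie in $\D$, are within $36\theta d$ of $u_i$, and satisfy $\Tr Z(\cdot)\le1+43\theta$. Since $\theta\le\theta_0$, \eqref{Zlip} shows that $v_i,\tilde u_i\in\T$ if $\theta_0$ is small enough. So $u_{i+1}$ is defined and feasible, $F(u_{i+1})\le F(u_i)$, and induction applies. Moreover $\|\G(\tilde u_i)\|\le\kappa\theta$, so Lemma~\ref{retr} gives
\begin{equation}\label{move}
\|V_{u_{i+1}}-V_{u_i}\|\le\kappa\theta.
\end{equation}

\emph{Step 2: a moving comparison point.} Put $H_i=V_{u^*}-V_{v_i}$ and $D_i=V_{u_i}-V_{v_i}=\theta(V_{u_i}-V_{z_i})$. Define
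\[
w_i:=\Big(V_{u^*},\ P_{u^*}+H_iH_i^\top+\frac{1-\theta}\theta D_iD_i^\top\Big).
\]
We have $\|H_i\|\le2d$ and $\|D_i\|\le2\theta d$. Thus $\Tr P_{w_i}\le d+4d^2+4\theta d^2\le17d$, and $w_i\in\D$. Apply \eqref{low} at $v_i$ to $u_i$ and to $u^*$. Since $\ell_{v_i}$ is affine, the result can be written as
\begin{equation}\label{comp}
(1-\theta)\ell_{v_i}(u_i)+\theta\ell_{v_i}(w_i)\le(1-\theta)F(u_i)+\theta F^*.
\end{equation}
For $1\le i<N$, \eqref{move} gives
\[
\|H_i-H_{i-1}\|=\|V_{v_i}-V_{v_{i-1}}\|\le\|V_{u_i}-V_{u_{i-1}}\|+2\theta d\le\kappa\theta.
\]
Consequently,
\begin{equation}\label{path}
\|w_i-w_{i-1}\|\le4d\,\|H_i-H_{i-1}\|+8\theta d^2\le\kappa\theta d.
\end{equation}

\emph{Step 3: one iteration.} Adding the variational inequality of the projection onto the ball and the inequality of Lemma~\ref{trunc}, we get
\[
\Big\<z_i-\frac{G(v_i)}{M\theta}-z_{i+1},\ w_i-z_{i+1}\Big\>\le\frac{(17d)^2}\tau.
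\]
After multiplication by $M\theta^2$, this implies
\begin{equation}\label{three}
\theta\<G(v_i),z_{i+1}-w_i\>+\frac{M\theta^2}2\|z_{i+1}-z_i\|^2
\le\frac{M\theta^2}2\big(\|z_i-w_i\|^2-\|z_{i+1}-w_i\|^2\big)+\frac{\kappa\theta^2d^2}\tau.
\end{equation}
Since $\tilde u_i-v_i=\theta(z_{i+1}-z_i)$, inequality \eqref{up} gives
\[
F(u_{i+1})\le(1-\theta)\ell_{v_i}(u_i)+\theta\ell_{v_i}(z_{i+1})+\frac{M\theta^2}2\|z_{i+1}-z_i\|^2.
\]
The right side is the sum of the left sides of \eqref{comp} and \eqref{three}. So $\gap_i:=F(u_i)-F^*$ satisfies
\begin{equation}\label{rec}
\gap_{i+1}\le(1-\theta)\gap_i+\frac{M\theta^2}2\big(\|z_i-w_i\|^2-\|z_{i+1}-w_i\|^2\big)+\frac{\kappa\theta^2d^2}\tau.
\end{equation}

\emph{Step 4: summation.} By \eqref{path} and the bound on the diameter of $\D$,
\begin{align*}
\sum_{i=0}^{N-1}\big(\|z_i-w_i\|^2-\|z_{i+1}-w_i\|^2\big)
&\le\|z_0-w_0\|^2+\sum_{i=1}^{N-1}\big(\|z_i-w_i\|^2-\|z_i-w_{i-1}\|^2\big)\\
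&\le\kappa d^2(1+N\theta).
\end{align*}
We sum \eqref{rec} and use $0\le\gap_N\le\gap_i\le\Delta$ to obtain
\[
N\theta\,\gap_N\le\Delta+\kappa\theta^2d^2(1+N\theta)+\kappa N\theta^2d^2/\tau.
\]
Now $N\theta\ge64$, $\theta^2\le\theta_0\mu$, $\theta/\tau\le\theta_0\mu$ and $\mu d^2=\Delta$. Therefore
\[
\gap_N\le\frac\Delta{64}+\kappa d^2\Big(\theta^2+\frac\theta\tau\Big)\le\Big(\frac1{64}+2\kappa\theta_0\Big)\Delta,
\]
which is at most $\Delta/32$ for small $\theta_0$. With $\theta_0$ now fixed, the bound on $N$ follows from its definition.
\end{proof}

\subsection{The accelerated feasible method and its convergence analysis}
We identify a factor $W$ with $[W,0]$. We write $W_{\le r}$ for its first $r$ columns and $W_{>r}$ for the remaining ones. Algorithm~\ref{alg2} has two stages. The first reduces the objective error to $\eta$, while a decreasing trace penalty keeps the iterates bounded. The second adds penalties that confine the iterates to smaller and smaller sets. This lets us solve a slightly perturbed problem to accuracy $\eta^2$ at the same order of cost.

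\begin{algorithm}[ht]
\caption{An accelerated rank-adaptive feasible method for (SDP)}\label{alg2}
\begin{algorithmic}
\STATE {\bf Parameters:} positive integers $\tau$ and $J$;\quad $\eta:=16^{-J}$,\quad $\Delta_j:=16^{-j}$
\STATE {\bf Input:} the feasible factor $V_0$
\FOR{$j=0,\dots,2J-1$}
\STATE $r_j\gets$ number of columns of $V_j$
\IF{$j<J$}
\STATE $d_j\gets2$,\quad $F_j(W):=\psi(WW^\top)+\Delta_j\|W\|^2$
\ELSE
\STATE $d_j\gets8^{J-j}$,\quad $\mu_j\gets\Delta_j/d_j^2$,\quad $\delta_j\gets\Delta_j/d_j$
\STATE $\pi_j(W):=\mu_j\|W_{\le r_j}-V_j\|^2+\delta_j\|W_{>r_j}\|^2$
\STATE $F_j(W):=\psi(WW^\top)+\eta\|W\|^2+\sum_{l=J}^j\pi_l(W)$
\ENDIF
\STATE $V_{j+1}\gets{\rm Phase}(F_j,V_j,\Delta_j,d_j)$
\ENDFOR
\RETURN the point associated with $V_{2J}$, after undoing the scaling
\end{algorithmic}
\end{algorithm}

We first check that the calls make sense. For $J\le j<2J$,
\begin{equation}\label{par}
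\mu_j=\eta\,4^{j-J},\qquad\delta_j=\eta\,2^{J-j}\le\mu_j,\qquad\sum_{j=J}^{2J-1}\mu_j\le\frac1{12},\qquad\sum_{j=J}^{2J-1}\delta_j\le2\eta.
\end{equation}
Furthermore,
\[
\pi_l(W)=\delta_l\|W\|^2+\big(\mu_l\|W_{\le r_l}-V_l\|^2-\delta_l\|W_{\le r_l}\|^2\big).
\]
The quadratic in parentheses has Hessian between $0$ and $2\mu_lI$, and its gradient at zero has norm $2\mu_l\|V_l\|$. Suppose that $\|V_l\|\le1$ for $l\le j$, as we prove below. Then, for every $r\ge r_j$, $F_j$ is an admissible function of the pair $(W_{\le r},W_{>r}W_{>r}^\top)$, with $\gamma\le3\eta$. For $j<J$, $F_j$ is admissible with $\gamma=\Delta_j$ and $q=0$. In both cases, the infimum $F_j^*$ over feasible pairs equals the infimum over feasible factors of all widths.

\begin{theorem}\label{main}
Suppose Assumption~\ref{ass} holds. There is a constant $\Gamma$, depending only on $T,L,\alpha,\sigma$, with the following property. Let $\tau\ge1$ be an integer, $\epsilon_g,\epsilon_h\in(0,1]$ and $\epsilon=\min\{\epsilon_g,\epsilon_h\}$. For a choice of $J$ depending only on $\epsilon,T,L,\alpha,\sigma$, Algorithm~\ref{alg2} returns an $(\epsilon_g,\epsilon_h)$-stationary point $(R,y)\in\Omega_r$ after a total of
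\[
K\le\Gamma\Big(\frac1{\sqrt\epsilon}+\frac1{\tau\epsilon}\Big)
\]
iterations. Moreover, $f_r(R,y)\le\phi^*+\epsilon$ and $r\le r_0+\tau K$.
\end{theorem}

\begin{proof}
We work with the scaled problem and denote its optimal value by $\psi^*$.

\emph{Step 1: the first stage.} We show by induction that
\begin{equation}\label{inv1}
\psi(V_jV_j^\top)+\Delta_j\|V_j\|^2\le\psi^*+\Delta_j\qquad(0\le j\le J).
\end{equation}
Convexity and $\|\nabla\psi(V_0V_0^\top)\|_2\le1$ give $\psi(V_0V_0^\top)-\psi^*\le\|V_0\|^2+\Tr Z^*\le1/16$. So \eqref{inv1} holds for $j=0$.

Suppose it holds for some $j<J$. Since $F_j^*\ge\psi^*$, we have $F_j(V_j)-F_j^*\le\Delta_j$. A feasible pair $u$ with $F_j(u)\le F_j(V_j)$ satisfies $\psi^*+\Delta_j\Tr Z(u)\le\psi^*+\Delta_j$. Thus $\Tr Z(u)\le1$, and in particular $\|V_j\|\le1$. This gives \eqref{loc} with $d=2$. Comparison with the feasible pair $(0,Z^*)$ shows that $F_j^*\le\psi^*+\Delta_j/32$. By Proposition~\ref{phase},
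\[
F_j(V_{j+1})\le\psi^*+\Delta_j/16=\psi^*+\Delta_{j+1},
\]
which implies \eqref{inv1} for $j+1$.

\emph{Step 2: the second stage.} For $J\le j<2J$, let $F_j^-:=F_j-\pi_j$. Note that $\pi_j\ge0$ and $\pi_j(V_j)=0$. We show by induction that
\begin{equation}\label{inv2}
F_j(V_j)\le\psi^*+\eta,\qquad F_j(V_j)\le\inf F_j^-+\Delta_j,
\end{equation}
where the infimum is over feasible factors. For $j=J$, this follows from \eqref{inv1} and $\inf F_J^-\ge\psi^*$.

Suppose \eqref{inv2} holds up to $j$, and let $W$ be a feasible factor with $F_j(W)\le F_j(V_j)$. The first inequality in \eqref{inv2} gives $\eta\|W\|^2\le\eta$. The second gives $\pi_j(W)=F_j(W)-F_j^-(W)\le\Delta_j$. Hence
\begin{equation}\label{loc2}
\|W\|\le1,\qquad\|W_{\le r_j}-V_j\|\le d_j,\qquad\|W_{>r_j}\|^2\le d_j.
\end{equation}
This is \eqref{loc}, and it includes $\|V_j\|\le1$. Also $F_j(V_j)-F_j^*\le\Delta_j$, because $F_j\ge F_j^-$. Proposition~\ref{phase} now yields
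\begin{equation}\label{dec}
F_j(V_{j+1})\le F_j(V_j),\qquad F_j(V_{j+1})\le F_j^*+\Delta_{j+1}.
\end{equation}
If $j+1<2J$, then $F_{j+1}^-=F_j$ and $F_{j+1}(V_{j+1})=F_j(V_{j+1})$. So \eqref{dec} gives \eqref{inv2} for $j+1$.

\emph{Step 3: the penalties have a small gradient.} Let $V=V_{2J}$ and $F=F_{2J-1}$. Chaining the first inequalities in \eqref{dec}, we get $F_j(V)\le F(V)\le F_j(V_j)$ for all $J\le j<2J$. Thus $V$ satisfies \eqref{loc2} for every such $j$, and
\[
\|\nabla\pi_j(V)\|\le2\mu_jd_j+2\delta_j=4\delta_j.
\]
By \eqref{par}, the total penalty $\pi(W):=\eta\|W\|^2+\sum_j\pi_j(W)$ satisfies $\|\nabla\pi(V)\|\le10\eta$. From \eqref{inv2} and \eqref{dec} we also have
\begin{equation}\label{final}
\psi(VV^\top)\le\psi^*+\eta,\qquad F(V)-F^*\le\Delta_{2J}=\eta^2.
\end{equation}

\emph{Step 4: stationarity.} Regard $F$ as an admissible function of pairs whose first component has the width of $V$. Let $u=(V,0)$. Then $u\in\T$, $\G(u)=0$ and $\ell_u(u)=F(V)$. With $S=\nabla\psi(VV^\top)-\E^*(\lambda(u))$, we have
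\[
G(u)=\big(2SV+\nabla\pi(V),\ S+\gamma I\big),\qquad\gamma\le3\eta.
\]
Let $h$ be either $(H,0)$ with $\|H\|=1$, or $(0,\xi\xi^\top)$ with $\|\xi\|=1$. Let $t=\sigma^2\eta/64$. Then $\|Z(u+th)-Z(u)\|\le3t$ and $\Tr Z(u+th)\le(1+t)^2$, so $u+th\in\T$. By \eqref{final} and \eqref{up},
\[
F(V)-\eta^2\le F(\Rtr(u+th))\le F(V)+t\<G(u),h\>+Mt^2/2.
\]
Therefore $\<G(u),h\>\ge-\kappa\eta$ for all these $h$. With Step 3, this gives
\[
\|SV\|\le\kappa\eta,\qquad S\succeq-\kappa\eta I.
\]
We undo the scaling and apply Lemma~\ref{transfer} and \eqref{final}. The output is $(\Gamma_0\eta,\Gamma_0\eta)$-stationary and has objective error at most $\Gamma_0\eta$, where $\Gamma_0\ge1$ depends only on $T,L,\alpha,\sigma$. Let $J$ be the smallest positive integer with $\Gamma_016^{-J}\le\epsilon$. Then the required accuracy holds, and $\eta\ge\epsilon/(16\Gamma_0)$.

\emph{Step 5: the number of iterations.} The parameter $\mu$ of phase $j$ is $\eta\,16^{J-j}/4$ for $j<J$ and $\eta\,4^{j-J}$ for $j\ge J$. In both cases it is at least $\eta\,4^{|j-J|}$. By Proposition~\ref{phase},
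\[
K\le\kappa\sum_{j=0}^{2J-1}\Big(\frac{2^{-|j-J|}}{\sqrt\eta}+\frac{4^{-|j-J|}}{\tau\eta}\Big)\le\kappa\Big(\frac1{\sqrt\eta}+\frac1{\tau\eta}\Big).
\]
This is the stated bound. Each iteration adds at most $\tau$ columns, so $r\le r_0+\tau K$.
\end{proof}

\begin{remark}
The constant $\Gamma$ has no explicit dependence on $n,m,p$, although $T,L,\alpha,\sigma$ may vary with the dimension in a given family of problems. If these numbers are unknown, one can enumerate integer guesses for $(T,L,\alpha,1/\sigma)$, abort a run when \eqref{tube} fails at some $v_i$ or $\tilde u_i$, and test Definition~\ref{def} after each run. The position of the first valid guess does not depend on $\epsilon$ or $\tau$. So a stationary point is still found within the bound \eqref{rate}, with a larger constant.
\end{remark}

\section{Lower complexity bounds}\label{sec-low}
We now show that both terms in Theorem~\ref{main} are needed. The constructions adapt classical ones to Definition~\ref{def}. The first follows the sparsity bounds for Frank--Wolfe methods \cite{Jaggi}. The second is the chain quadratic with a resisting oracle; see \cite{Nem,CDHS}.

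All instances have $k=1$ and $m=p=0$, and they start from $R_0=0$ with $r_0=1$. They satisfy Assumption~\ref{ass} with the same constants $T=64$, $L=257$ and $\alpha=\sigma=1$. Their dimension grows as the tolerance decreases.

\begin{theorem}\label{lower}
Let $\epsilon_g,\epsilon_h\in(0,1/4)$.
\begin{itemize}
\item[(a)] There is such an instance on which every method that adds at most $\tau$ columns per iteration needs at least $1/(2\tau\epsilon_h)$ iterations to reach an $(\epsilon_g,\epsilon_h)$-stationary point.
\item[(b)] Suppose that a deterministic method accesses $\phi$ only through at most $K$ evaluations of $(\phi,\nabla\phi)$, and returns an $(\epsilon_g,\epsilon_h)$-stationary point on every such instance. Then $K\ge1/(2\sqrt{\epsilon_g})-1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $s=\lceil1/\epsilon_h\rceil-1$, $n=s+1$ and $\phi(X)=\frac12\|X_{22}-I_s/s\|^2$. The solution $1\oplus(I_s/s)$ has trace $2$. If $r<s$, then $RR^\top$ is singular, so $C_{22}=RR^\top-I_s/s$ has the eigenvalue $-1/s<-\epsilon_h$. Stationarity after $K$ iterations therefore requires $1+\tau K\ge s$. Hence $\tau K\ge1/\epsilon_h-2\ge1/(2\epsilon_h)$.

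(b) Let $N=K+1$ and $n=2N+1$. For $\xi\in\R^N$, with the convention $\xi_0=N^{-1/2}$, put
\[
g(\xi)=\frac18\sum_{l=1}^N(\xi_l-\xi_{l-1})^2,\qquad\phi(X)=g(O^\top X_{2:n,1}),
\]
where $O=[o_1,\dots,o_N]\in\R^{2N\times N}$ has orthonormal columns. The function $g$ is convex, has a $1$-Lipschitz gradient and has a minimizer of norm $1$. So (SDP) has a rank-one solution of trace $2$.

We choose $O$ as the method runs. Let $c_i$ be the vector $X_{2:n,1}$ of the $i$th query, and treat the output as query $N$. After seeing $c_i$, choose a unit vector $o_i$ orthogonal to $o_1,\dots,o_{i-1},c_1,\dots,c_i$. Then $(O^\top c_i)_l=0$ for all $l\ge i$, and hence $\partial_lg(O^\top c_i)=0$ for all $l>i$. The answer to query $i$ thus depends only on $o_1,\dots,o_i$, so all answers are consistent with the final $O$.

At the output, $\xi=O^\top c_N$ has $\xi_N=0$. Summation by parts gives
\[
\sum_{l=1}^Nl\,\partial_lg(\xi)=\frac{\xi_N-\xi_0}4=-\frac1{4\sqrt N}.
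\]
By the Cauchy--Schwarz inequality, $\|\nabla g(\xi)\|\ge1/(4N^2)$. The vector $X_{2:n,1}$ is the first column of $R$, and (SDPR) is unconstrained. So $\|\grad f_r\|=\|\nabla g(\xi)\|$, and stationarity forces $4N^2\epsilon_g\ge1$.
\end{proof}

Take $\epsilon_g=\epsilon_h=\epsilon$, and consider deterministic methods that make a bounded number of first order queries and add at most $\tau$ columns per iteration. Theorems~\ref{main} and~\ref{lower} show that their dimension-free iteration complexity is $\Theta(\epsilon^{-1/2}+(\tau\epsilon)^{-1})$ as $\epsilon\to0$, uniformly in $\tau$.

\section{Conclusion}\label{sec-conc}
Under LICQ, a smooth convex SDP with general linear constraints can be solved in factorized form, with feasible iterates, in $O(\epsilon^{-1/2}+(\tau\epsilon)^{-1})$ iterations. This count is optimal when the two tolerances are comparable. The exact complexity for tolerances of different orders remains open. Our analysis is a worst-case one with conservative constants, and we have not tested the method numerically.

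\end{document}
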